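\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assert}{Assertion}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ent}[2]{\llbracket #1,#2\rrbracket}

\begin{document}
\begin{frontmatter}

\title{Global stabilization of linear control systems with decaying bounds on the feedback and its derivatives: an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a globally stabilizing feedback and its first $p$ time derivatives can tend to zero as the state grows. Consider a stabilizable linear system with no eigenvalue of positive real part, whose largest Jordan block on the imaginary axis has size $\kappa\ge1$. Let $\rho$ be positive and nonincreasing, with $\rho(s)/\rho(2s)$ bounded. We prove that a smooth globally stabilizing static feedback can keep the control and its first $p$ derivatives below $\rho(|x|)$ if and only if $\int_1^\infty\rho(t^{\kappa-1})\,dt=\infty$. For the chain of $n\ge2$ integrators, we construct a feedback whose $j$-th time derivative is $O(|x|^{-(j+1)/(n-1)})$ for all $j\le p$. None of these exponents can be raised while the others are kept. If $n\ge p^2+p+1$, none can be raised even if the others are lowered to zero. This last statement is false for the double integrator, for which we also determine all attainable exponents.
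\end{abstract}

\begin{keyword}
Global stabilization \sep Bounded controls \sep Rate saturation \sep State-dependent constraints \sep Multiple integrators \sep Oscillators.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic question about a constrained actuator is how weak it can be while still stabilizing the plant from every initial state. For linear time-invariant (LTI) plants and constant bounds, the answer is known. If the plant is stabilizable and has no eigenvalue with positive real part, every positive bound on the amplitude is sufficient. Teel obtained such feedback laws for integrator chains by nesting saturations \cite{Teel}, and Sussmann, Sontag and Yang treated the general case \cite{SSY}.

Bounds on the rate of the control were considered by Freeman and Praly \cite{FP}. Laporte, Chaillet and Chitour \cite{LCC1} then showed that a static feedback can respect arbitrary constant bounds on the control and on its first $p$ time derivatives, for integrator chains and for skew-symmetric systems. In \cite{LCC2} they extended this to all the plants covered by \cite{SSY}. As long as the bounds are constants, their size is therefore irrelevant.

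The two constructions of \cite{LCC1} nevertheless differ in a way that constant bounds do not detect. The nested saturations used for integrator chains apply their full amplitude at arbitrarily large states. The law used for skew-symmetric systems is
\begin{equation}\label{alpha}
u=-\beta\, b^Tx/(1+|x|^2)^{\alpha},
\end{equation}
and every $\alpha\ge1/2$ is allowed, so its amplitude can decay like any power of $|x|$. This suggests replacing the constant bounds by functions that vanish at infinity. Such bounds also describe actuators that lose authority with distance. For neutrally stable plants, the damping controls of Jurdjevic and Quinn \cite{JQ} can have any decay in amplitude. We know of no earlier result that identifies the possible decay for general LTI plants, even without constraints on the derivatives.

In this paper we show that the limit is set by the size $\kappa$ of the largest Jordan block on the imaginary axis. For a nonincreasing $\rho$ that satisfies a doubling condition, the constants in \cite{SSY,LCC1,LCC2} can be replaced by $\rho(|x|)$ exactly when $\int_1^\infty\rho(t^{\kappa-1})\,dt$ diverges. When the integral converges, even open-loop control fails. We then ask whether the derivatives can decay faster than this test allows for the amplitude. They cannot if a block of size $\kappa$ is oscillatory. For the chain of $n\ge2$ integrators, each differentiation can gain a factor $|x|^{-1/(n-1)}$, and each of the resulting exponents is optimal when $n\ge p^2+p+1$. The double integrator behaves differently: once the amplitude is allowed to decay like $|x|^{-\gamma}$ with $\gamma<1$, all the derivatives can decay faster than every power.

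Our constructions start from the triangular coordinates and the hierarchies of saturation levels of \cite{Teel,SSY}. As in \cite{LCC1,LCC2}, radial saturations and Fa\`a di Bruno's formula give the bounds on derivatives. Variable saturation levels appear in \cite{MH} and state-dependent gains in \cite{Meg,MMP}, in each case under a constant bound on the input. Here all the levels shrink when the state grows, so a trajectory may run away from the authority needed to stop it. The integral test decides whether this happens. Its necessity is an escape argument of a kind familiar in the asymptotic theory of ordinary differential equations \cite{KC}.

Section \ref{sec:main} contains the definitions and the three theorems. They are proved in Section \ref{sec:proofs}. Section \ref{sec:ex} applies them to the triple integrator and to two oscillators in resonance.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\ent{a}{b}$ for the set of integers in $[a,b]$. The matrix $J_n$ is the upper triangular nilpotent Jordan block of size $n$, and $(e_i)$ is the canonical basis. An eigenvalue is \emph{critical} if its real part is zero. GAS stands for globally asymptotically stable. In the proofs, $c$ and $C$ are positive constants that may change from line to line. They never depend on the trajectory, on time, or on the parameters called $r$ and $\varepsilon$.

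\section{Statement of the main results}\label{sec:main}

\subsection{Problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
Throughout the paper, $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $A$ is not Hurwitz (otherwise $u=0$ meets every bound). We denote by $\kappa\ge1$ the largest size of a complex Jordan block of $A$ with critical eigenvalue.

\begin{defi}
A \emph{profile} is a nonincreasing function $\rho:\R_{\ge0}\to\R_{>0}$. It is \emph{doubling} if $\rho(s)/\rho(2s)$ is bounded.
\end{defi}

For instance, $(1+s)^{-a}(\log(e+s))^{-b}$ is a doubling profile for all $a,b\ge0$.

\begin{defi}
Let $p\in\N$ and let $(\rho_j)_{0\le j\le p}$ be profiles. A feedback law $\nu\in C^p(\R^n,\R^m)$ is \emph{$p$-bounded by $(\rho_j)_{0\le j\le p}$} if, along every trajectory of $\dot x=Ax+B\nu(x)$, the signal $U(t):=\nu(x(t))$ satisfies
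\[
|U^{(j)}(t)|\le\rho_j(|x(t)|),\qquad\forall t\ge0,\ \forall j\in\ent0p .
\]
The family $(\rho_j)_{0\le j\le p}$ is \emph{admissible} if one such law makes the origin GAS.
\end{defi}

Constant profiles give the notion studied in \cite{LCC1,LCC2}.

\begin{pb}
Determine how fast the profiles of an admissible family can decay.
\end{pb}

To discuss power laws, let $\Gamma_p$ be the set of all $(\gamma_0,\dots,\gamma_p)\in\R_{\ge0}^{p+1}$ such that the family $\rho_j(s)=R_j(1+s)^{-\gamma_j}$ is admissible for some positive constants $R_j$. It is then admissible for all positive $R_j$, as one sees by replacing $\nu(x)$ with $a\nu(x/a)$ for a small $a>0$.

\subsection{General linear systems}

Our first result is expressed through the condition
\begin{equation}\label{test}
\int_1^\infty\rho(t^{\kappa-1})\,dt=\infty .
\end{equation}

\begin{theo}\label{th1}
Let $p\in\N$.
\begin{itemize}
\item[(i)] If a doubling profile $\rho$ satisfies \eqref{test}, then the family $\rho_0=\dots=\rho_p=\rho$ is admissible for \eqref{sys}. The feedback law can be chosen of class $C^\infty$, linear near the origin, and locally exponentially stabilizing.
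\item[(ii)] If a family of profiles $(\rho_j)_{0\le j\le p}$, doubling or not, is admissible, then $\rho_0$ satisfies \eqref{test}. If in addition $A$ has a Jordan block of size $\kappa$ with a nonzero critical eigenvalue, then every $\rho_j$ satisfies \eqref{test}.
\end{itemize}
\end{theo}

For $\kappa=1$, condition \eqref{test} always holds, in agreement with the freedom of $\alpha$ in \eqref{alpha}. For $\kappa\ge2$, the largest possible $\gamma_0$ is $1/(\kappa-1)$, and it is attained. Under the additional assumption in (ii), $\Gamma_p$ is then the cube $[0,1/(\kappa-1)]^{p+1}$.

\begin{remark}\label{rem:open}
The proof of the condition on $\rho_0$ does not use that the input is a feedback. If $\rho_0$ violates \eqref{test}, there are initial states that no measurable input with $|u(t)|\le\rho_0(|x(t)|)$ drives to the origin. Under a single doubling profile, smooth static feedback with $p$ constrained derivatives thus succeeds whenever open-loop control with no constraint on derivatives does.
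\end{remark}

\subsection{Multiple integrators}

We next consider the chain of integrators
\begin{equation}\label{chain}
\dot x=J_nx+e_nu,\qquad n\ge2,
\end{equation}
for which $\kappa=n$. Here the derivatives can be much smaller than the amplitude.

\begin{theo}\label{th2}
Let $n\ge2$ and $p\in\N$, and consider system \eqref{chain}.
\begin{itemize}
\item[(i)] If a doubling profile $\rho$ satisfies \eqref{test}, then the family
\[
\rho_j(s)=\rho(s)(1+s)^{-j/(n-1)},\qquad j\in\ent0p,
\]
is admissible, with a feedback law of class $C^\infty$.
\item[(ii)] Let $\gamma\in\Gamma_p$ and $j\in\ent0p$. If $j(j+1)\le n-1$, or if $\gamma_0=1/(n-1)$, then $\gamma_j\le(j+1)/(n-1)$.
\end{itemize}
In particular,
\begin{equation}\label{box}
\Gamma_p\supseteq\prod_{j=0}^p\Big[0,\frac{j+1}{n-1}\Big],
\end{equation}
the upper corner of this box is a maximal element of $\Gamma_p$ for the componentwise order, and equality holds in \eqref{box} if $n\ge p^2+p+1$.
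\end{theo}

For amplitude and rate constraints ($p=1$), this determines $\Gamma_1$ for every $n\ge3$. The next result shows that the restriction on $n$ cannot simply be dropped.

\begin{theo}\label{th3}
For system \eqref{chain} with $n=2$ and any $p\ge1$, a vector $\gamma\in\R_{\ge0}^{p+1}$ belongs to $\Gamma_p$ if and only if either $\gamma_0<1$, or $\gamma_0=1$ and $\gamma_j\le j+1$ for all $j\in\ent1p$.
\end{theo}

\begin{remark}
We do not determine the part of $\Gamma_p$ outside the box \eqref{box} when $3\le n\le p^2+p$. Nor do we decide whether the doubling assumption can be removed from Theorem \ref{th1}(i).
\end{remark}

\section{Proof of main results}\label{sec:proofs}

We first fix some objects used in the constructions. Let $\chi\in C^\infty(\R,[0,1])$ be even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. In any dimension, define the radial saturation
\[
\sigma(y):=\chi(|y|)\,y+\big(1-\chi(|y|)\big)\,y/|y| ,\qquad\sigma(0):=0 .
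\]
It is smooth, equal to $y$ for $|y|\le1$ and to $y/|y|$ for $|y|\ge2$, and it is always a positive multiple of $y$. Moreover $|\sigma|\le2$, $|\sigma(y)|\ge1$ for $|y|\ge1$, and
\begin{equation}\label{symbol}
|D^k\sigma(y)|\le C_k(1+|y|)^{-k},\qquad\forall k\in\N .
\end{equation}

\begin{lem}\label{lem:h}
Let $\rho$ be a doubling profile. For every large enough $K$,
\begin{equation}\label{doubling}
\rho(s)\le C a^K\rho\big(a(1+s)\big),\qquad\forall a\ge1,\ \forall s\ge0 .
\end{equation}
Furthermore, there is $h\in C^\infty(\R,\R)$, with bounded derivatives of every order $k\ge1$, such that $c\rho(e^s)\le e^{h(s)}\le C\rho(e^s)$ for all $s\in\R$.
\end{lem}

\begin{proof}
The ratio $\rho(s)/\rho(1+s)$ is bounded, and iterating the doubling inequality gives \eqref{doubling}. The function $f(s):=\log\rho(e^s)$ has uniformly bounded oscillation on intervals of length $2$. Take $h:=f*\varphi$, where $\varphi$ is a mollifier supported in $[-1,1]$. Then $h-f$ is bounded, and so is $h^{(k)}(s)=\int(f(s-v)-f(s))\varphi^{(k)}(v)\,dv$ for $k\ge1$.
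\end{proof}

\subsection{General linear systems}

\subsubsection{Proof of Theorem \ref{th1}(i)}

We use a multi-input version of the coordinates of \cite{Teel,SSY}.

\begin{lem}\label{lem:form}
In suitable linear coordinates $(z_0,z_1,\dots,z_q)$, system \eqref{sys} reads
\begin{equation}\label{form}
\dot z_0=A_0z_0+B_0u,\qquad
\dot z_i=S_iz_i+B_i\Big(u+\sum_{1\le k<i}B_k^Tz_k\Big),\quad i\in\ent1q,
\end{equation}
where $A_0$ is Hurwitz and, for $i\ge1$, $S_i$ is skew-symmetric and $(S_i,B_i)$ is controllable. The block $z_0$ may be absent.
\end{lem}

\begin{proof}
Split off the Hurwitz part. The critical part is controllable, and it has a block lower triangular form with skew-symmetric diagonal blocks $S_i$. Suppose that $\zeta:=(z_1,\dots,z_{i-1})$ already has the stated form, and take $v:=u+\sum_{1\le k<i}B_k^Tz_k$ as the input. Then $\dot\zeta=H\zeta+Gv$, where $H$ is block triangular with diagonal blocks $S_k-B_kB_k^T$. These blocks are Hurwitz, by controllability and LaSalle's principle. The next block satisfies an equation $\dot w=S_iw+D_1\zeta+D_2v$. Since $S_i$ and $H$ have disjoint spectra, there is $M$ with $S_iM-MH=D_1$. Then $z_i:=w+M\zeta$ satisfies $\dot z_i=S_iz_i+B_iv$ with $B_i:=D_2+MG$. This system is a quotient of a controllable one, so it is controllable.
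\end{proof}

The next lemma treats one block whose saturation level $\lambda$ varies with time and may tend to zero. For a constant level, properties of this type were proved in \cite{SSY,LCS,LCC2}. They do not apply directly, because the variation of $\lambda$ creates an unbounded perturbation in the equation for $z/\lambda$.

\begin{lem}\label{lem:block}
Let $S$ be skew-symmetric and let $(S,B)$ be controllable. There is $\delta>0$ with the following property. Let $\lambda$ be a positive $C^1$ function on $[t_0,\infty)$ with $|\dot\lambda|\le\delta\lambda$ and $\int_{t_0}^\infty\lambda=\infty$, and let $d$ be continuous with $|d|\le\delta$. Then every solution of
\[
\dot z=Sz-\lambda BB^T\sigma(z/\lambda)+\lambda d
\]
satisfies $|z(t)|\le\lambda(t)$ for all large $t$.
\end{lem}

\begin{proof}
Set $y:=z/\lambda$, $\eta:=\dot\lambda/\lambda$ and $f(y):=Sy-BB^T\sigma(y)$, so that
\[
\dot y=f(y)+d-\eta y .
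\]
Let $N(s):=e^{-sS}BB^Te^{sS}$, $G:=\int_0^1N(s)\,ds$ and $P:=-\int_0^1(1-s)N(s)\,ds$. The matrix $G$ is positive definite. Since $N'=S^TN+NS$, integration by parts gives $S^TP+PS=BB^T-G$. For $y\ne0$, define
\[
V(y):=|y|+b(y),\qquad b(y):=y^TPy/|y|^2 .
\]
Then $|b|\le|P|$ and $\nabla V\cdot y=|y|$. For $|y|\ge2$,
\[
\nabla V\cdot f=-\frac{|B^Ty|^2}{|y|^2}+\frac{y^T(BB^T-G)y}{|y|^2}+O(|y|^{-1})
=-\frac{y^TGy}{|y|^2}+O(|y|^{-1}).
\]
Hence there are $\mu>0$ and $r_0\ge2$ such that $V>0$, $|\nabla V|\le2$ and $\nabla V\cdot f\le-2\mu$ for $|y|\ge r_0$. In that region the terms $\eta|y|$ cancel in the derivative of $\lambda V(y)$, and
\[
\frac{d}{dt}\big(\lambda V(y)\big)=\lambda\big(\eta\, b(y)+\nabla V\cdot(f+d)\big)\le-\mu\lambda
\]
if $\delta(|P|+2)\le\mu$. Since $\int\lambda=\infty$, the solution $y$ reaches the ball $\{|y|\le r_0\}$.

Let $v_0:=r_0+|P|+1$, and let $\Omega$ be the union of that ball and of $\{y\neq0:V(y)\le v_0\}$. This set is compact. On its boundary, $V=v_0$ and $r_0<|y|\le v_0+|P|$, so
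\[
\dot V\le-2\mu+\delta(2+v_0+|P|)<0
\]
for small $\delta$. Thus $y$ eventually stays in $\Omega$, where $|d-\eta y|\le C\delta$.

By LaSalle's principle applied to $|y|^2$, the system $\dot y=f(y)$ is GAS. It therefore has a smooth, proper, positive definite function $W$ with $\nabla W\cdot f<0$ away from the origin \cite[Theorem 4.17]{Khalil}. Choose $w_0>0$ such that $\{W\le w_0\}$ lies in the unit ball. For small $\delta$, we have $\dot W\le-c$ on the compact set $\Omega\cap\{W\ge w_0\}$. So $y$ enters $\{W\le w_0\}$ and remains there.
\end{proof}

We now define the feedback. Let $\delta$ be valid in Lemma \ref{lem:block} for all the pairs $(S_i,B_i)$. Choose positive constants $a_q,\dots,a_1$, in this order, such that
\begin{equation}\label{levels}
2|B_i|\sum_{k>i}a_k|B_k|\le\delta a_i,\qquad\forall i\in\ent1q .
\end{equation}
Write the equations for $z:=(z_1,\dots,z_q)$ as $\dot z=A_cz+B_cu$, and let $h$ be given by Lemma \ref{lem:h}. Rescaling the blocks $z_i$ makes the off-diagonal blocks of $A_c$ as small as we wish and leaves its skew-symmetric diagonal blocks unchanged. Hence there is a positive definite matrix $Q$ such that
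\begin{equation}\label{Q}
(\sup|h'|)\,|z^TQA_cz|\le\tfrac\delta2\,z^TQz,\qquad\forall z .
\end{equation}
For $\varepsilon\in(0,1]$, set
\[
\ell:=\tfrac12\log(1+z^TQz),\qquad\lambda:=\varepsilon e^{h(\ell)},\qquad y_i:=\frac{z_i}{a_i\lambda},
\]
and define the smooth feedback law
\begin{equation}\label{nu1}
\nu(x):=-\chi(|z_0|)\,\lambda\sum_{i=1}^qa_i\Big(\prod_{1\le k<i}\chi(|y_k|)\Big)B_i^T\sigma(y_i).
\end{equation}
Since $|\nu|\le C\lambda\le C\varepsilon$, the closed-loop system is forward complete.

\begin{assert}
For small $\varepsilon$, the law \eqref{nu1} makes the origin GAS and locally exponentially stable.
\end{assert}

\begin{proof}
The set where $|z_0|\le1$ and all $|y_i|\le1$ is a neighborhood of the origin. On it, $\nu=-\sum_{i\ge1}B_i^Tz_i$, and the closed-loop system is linear and Hurwitz. It suffices to show that every trajectory eventually stays in this set.

By \eqref{Q}, $|\dot\lambda|/\lambda=|h'(\ell)\dot\ell|\le\delta/2+C\varepsilon$. Also $\limsup_{t\to\infty}|z_0|\le C\varepsilon$. For small $\varepsilon$, every trajectory thus satisfies $|\dot\lambda|\le\delta\lambda$ at all times and $|z_0|\le1$ at large times.

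We claim that $\int_0^\infty\lambda\,dt=\infty$. Otherwise $U$ is integrable. Since $|e^{tA_c}|\le C(1+t)^{\kappa-1}$, there is then a number $L$, depending on the trajectory, such that $e^{\ell}\le L(1+t)^{\kappa-1}$. This gives $\lambda\ge c\varepsilon\rho(L(1+t)^{\kappa-1})$, which is not integrable by \eqref{test}. The claim follows.

Suppose that $|y_k|\le1$ at large times for all $k\in\ent1{i-1}$. At large times the first $i-1$ terms of \eqref{nu1} cancel the sum in \eqref{form}, so that
\[
\dot z_i=S_iz_i-a_i\lambda B_iB_i^T\sigma(y_i)+a_i\lambda d,
\]
with $|d|\le\delta$ by \eqref{levels}. Lemma \ref{lem:block}, applied with $a_i\lambda$, gives $|y_i|\le1$ at large times. Induction on $i$ completes the proof.
\end{proof}

\begin{assert}
For each $j\in\N$, one has $U^{(j)}=0$ when $|z_0|>2$ and $|U^{(j)}|\le C_j\lambda$ otherwise, where $C_j$ depends neither on $\varepsilon$ nor on the trajectory.
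\end{assert}

\begin{proof}
The first statement and the case $j=0$ are clear. Let $j\ge1$, assume the bound at all orders less than $j$, and consider a time at which $|z_0|\le2$. Let $l\in\ent0j$. Differentiating the triangular system \eqref{form} gives
\[
|z_0^{(l)}|\le C,\qquad|z^{(l)}|\le C(1+|z|),\qquad|z_i^{(l)}|\le C\Big(\lambda+\sum_{1\le k\le i}|z_k|\Big)\quad(i\ge1).
\]
For $k\ge1$, the $k$-th differential of $\ell$ with respect to $z$ is $O((1+|z|)^{-k})$. By Fa\`a di Bruno's formula, the time derivatives of $\ell$ of orders $1$ to $j$ are bounded, and so are those of $h(\ell)$. Hence $|(\lambda^{\pm1})^{(l)}|\le C\lambda^{\pm1}$, and Leibniz's rule yields
\[
|y_i^{(l)}|\le C\Big(1+\sum_{1\le k\le i}|y_k|\Big).
\]
Consider the $i$-th term of \eqref{nu1}. If $|y_k|>2$ for some $k<i$, it vanishes near the time considered. Otherwise $|y_k^{(l)}|\le C$ for $k<i$, and $|y_i^{(l)}|\le C(1+|y_i|)$. By \eqref{symbol} and Fa\`a di Bruno's formula, the time derivatives up to order $j$ of $\sigma(y_i)$, of $\chi(|y_k|)$ for $k<i$, and of $\chi(|z_0|)$ are then bounded. Leibniz's rule gives $|U^{(j)}|\le C\lambda$.
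\end{proof}

When $|z_0|\le2$ we have $|x|\le Ce^\ell$, and therefore $\lambda\le C\varepsilon\rho(|x|)$ by Lemma \ref{lem:h}. For small $\varepsilon$, it follows that $|U^{(j)}|\le\rho(|x|)$ for all $j\in\ent0p$. This proves Theorem \ref{th1}(i).

\subsubsection{Proof of Theorem \ref{th1}(ii)}

Let $\ii\omega$ be the eigenvalue of a critical Jordan block of size $\kappa$, and set $\Lambda:=\ii\omega I+J_\kappa$. Take $j=0$ if $\omega=0$, and any $j\in\ent0p$ otherwise. The coordinates along this block define a linear map $\Pi:\mathbb C^n\to\mathbb C^\kappa$ with $\Pi A=\Lambda\Pi$. There is a real vector $x^*$ with $\Pi x^*=e_\kappa$. Indeed, for $\omega=0$ the Jordan chain can be taken real. For $\omega\ne0$, add to the last vector of the chain its complex conjugate, which $\Pi$ annihilates.

Along the closed-loop trajectory issued from $rx^*$, with $r>0$, define
\[
\zeta(t):=e^{-\ii\omega t}\Big(\Pi x(t)+\sum_{k=0}^{j-1}\Lambda^{-k-1}\Pi B\,U^{(k)}(t)\Big).
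\]
The sum is empty for $j=0$, and it is bounded in all cases because $|U^{(k)}|\le\rho_k(0)$. Differentiation gives, with $\Lambda^0:=I$,
\[
\dot\zeta=J_\kappa\zeta+e^{-\ii\omega t}\Lambda^{-j}\Pi B\,U^{(j)} .
\]
For $t\ge0$ we have $|e^{tJ_\kappa}|\le C(1+t)^{\kappa-1}$ and $|e^{tJ_\kappa}e_\kappa|\ge c(1+t)^{\kappa-1}$. Variation of constants and the bound $|\zeta|\le C(1+|x|)$ then give
\[
|x(t)|\ge\Big(cr-C-C\int_0^t|U^{(j)}|\Big)(1+t)^{\kappa-1}.
\]
So there is $c_1>0$ such that, for large $r$, one has $|x(t)|\ge c_1r(1+t)^{\kappa-1}$ as long as $\int_0^t|U^{(j)}|\le c_1r$. Since $x(t)\to0$, the integral reaches $c_1r$ at a finite time $t_r$. Consequently
\begin{equation}\label{escape}
c_1r\le\int_0^{t_r}\rho_j\big(c_1r(1+t)^{\kappa-1}\big)\,dt .
\end{equation}
For $c_1r\ge1$, the right-hand side is at most $\int_1^\infty\rho_j(t^{\kappa-1})\,dt$. Letting $r\to\infty$ proves Theorem \ref{th1}(ii). For $j=0$ the argument applies to any measurable input, which proves Remark \ref{rem:open}.

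\begin{remark}
Inequality \eqref{escape} also shows that the critical exponent has a cost. If $\kappa\ge2$ and $\rho_0(s)=R_0(1+s)^{-1/(\kappa-1)}$, it gives $\log(1+t_r)\ge cr^{\kappa/(\kappa-1)}$. For large $r$, every convergent trajectory issued from $rx^*$ therefore reaches a norm of at least $\exp(cr^{\kappa/(\kappa-1)})$, whatever the controller.
\end{remark}

\subsection{Multiple integrators}

\subsubsection{Proof of Theorem \ref{th2}(i)}

We now let the time scale of the feedback depend on the state, as well as its amplitude. The minimum of $\rho(s)$ and $(1+s)^{-1/(n-1)}$ is a doubling profile. It still satisfies \eqref{test}, by Cauchy's condensation test and because $\sum b_k=\infty$ implies $\sum\min(b_k,c)=\infty$ for $b_k\geq0$. We may therefore assume that $\rho(s)\le(1+s)^{-1/(n-1)}$.

Let $h$ be given by Lemma \ref{lem:h} for $\rho$, and let $K>0$ be valid in \eqref{doubling} for each of the doubling profiles $\rho_0,\dots,\rho_p$. With $N:=2\,(n-1)!$, define
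\[
g:=(1+x_n^2)^{1/2},\qquad T:=\Big(1+\sum_{i=1}^{n-1}(x_i/g)^{N/(n-i)}\Big)^{1/N}.
\]
The exponents $N/(n-i)$ are even integers. Thus $g$ and $T$ are smooth and at least $1$, and
\begin{equation}\label{xT}
|x_i|\le gT^{n-i},\qquad\forall i\in\ent1n .
\end{equation}
For $\beta,\varepsilon\in(0,1]$ and $i\in\ent1n$, set
\begin{gather*}
\tau:=\beta T,\qquad\lambda:=\varepsilon g^{-K}e^{h((n-1)\log T)},\qquad a_i:=10^{-i},\\
z_i:=\sum_{k=0}^{i-1}\binom{i-1}{k}\tau^{-k}x_{n-k},\qquad y_i:=\frac{z_i}{a_i\lambda\tau}.
\end{gather*}
For constant $\tau$, the $z_i$ are the coordinates used in \cite{Teel,LCC1}, in reverse order. The feedback law is
\begin{equation}\label{nu2}
\nu(x):=-\lambda\sum_{i=1}^na_i\Big(\prod_{k<i}\chi(y_k)\Big)\sigma(y_i).
\end{equation}
It is smooth and satisfies $|\nu|\le\lambda\le C/T$, with $C$ independent of $\beta$. In particular the closed-loop system is forward complete.

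\begin{assert}\label{as:der}
Along every closed-loop trajectory,
\[
|\dot T|+T|\dot\lambda|/\lambda\le C_*\qquad\text{and}\qquad|U^{(j)}|\le C_j\lambda T^{-j},\quad\forall j\in\N .
\]
The constant $C_*$ depends neither on $\beta$ nor on $\varepsilon$. The constants $C_j$ do not depend on $\varepsilon$.
\end{assert}

\begin{proof}
Let $j\ge1$, assume the second bound at all orders less than $j$, and fix a time. Write $f\prec F$ if $|f^{(l)}|\le CFT^{-l}$ at that time for all $l\in\ent0j$. By Leibniz's rule, such relations can be multiplied. If $f>0$ and $f\prec f$, Fa\`a di Bruno's formula gives $|(\log f)^{(l)}|\le CT^{-l}$ for $l\in\ent1j$. It then gives $\tilde f\prec\tilde f$ for $\tilde f=f^a$ and for $\tilde f=e^{\pm h(a\log f)}$, where $a$ is any fixed real number.

The derivative $x_i^{(l)}$ equals $x_{i+l}$ if $i+l\le n$, and $U^{(i+l-n-1)}$ otherwise. From \eqref{xT}, the induction hypothesis and $\lambda\le C/T$, we get $x_i\prec gT^{n-i}$. It follows successively that
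\[
g^{\pm1}\prec g^{\pm1},\qquad x_i/g\prec T^{n-i},\qquad T^{\pm1}\prec T^{\pm1},\qquad\lambda^{\pm1}\prec\lambda^{\pm1}.
\]
For $j=1$, this uses only $|U|\le\lambda\le C/T$, so the constants do not involve $\beta$. This proves the first bound.

Suppose next that $|y_1|,\dots,|y_i|\le2$ at the time considered. Inverting the triangular relations that define $z_1,\dots,z_i$ gives $|x_{n-k}|\le C\lambda T^{k+1}$ for $k\in\ent0{i-1}$. Together with the induction hypothesis, this gives $x_{n-k}\prec\lambda T^{k+1}$ for these $k$. Hence $y_1,\dots,y_i\prec1$.

Now consider the $i$-th term of \eqref{nu2}. It vanishes locally if $|y_k|>2$ for some $k<i$. Otherwise $\chi(y_k)\prec1$ for all $k<i$. In that case $\sigma(y_i)\prec1$ as well: either $|y_i|\le2$ and the previous paragraph applies, or $\sigma(y_i)$ is locally constant. Thus $U\prec\lambda$, which completes the induction.
\end{proof}

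Fix $\beta\in(0,1]$ with $\beta C_*\le1/(40n)$, so that
\begin{equation}\label{slow}
|\dot\tau|+\tau|\dot\lambda|/\lambda\le1/(40n).
\end{equation}
By \eqref{xT}, $|x|\le ngT^{n-1}$. Assertion \ref{as:der} and \eqref{doubling} give, for $j\in\ent0p$,
\[
|U^{(j)}|\le C\varepsilon g^{-K}\rho_j(T^{n-1})\le C\varepsilon\rho_j(|x|).
\]
We fix $\varepsilon$ so small that $C\varepsilon\le1$. It remains to prove stability.

\begin{assert}
The law \eqref{nu2} makes the origin GAS.
\end{assert}

\begin{proof}
Every trajectory satisfies $\int_0^\infty\lambda\,dt=\infty$. Otherwise $U$ is integrable, so $g$ is bounded and $x_i=O((1+t)^{n-i})$. Then $T=O(1+t)$, and \eqref{test} shows that $\lambda$ is not integrable, a contradiction.

The identities $\sum_{l=1}^{i-1}\binom{l-1}{k}=\binom{i-1}{k+1}$ and $k\binom{i-1}{k}=(i-1)\binom{i-2}{k-1}$ give
\begin{equation}\label{zdot}
\dot z_i=u+\frac1\tau\sum_{k<i}z_k-(i-1)\frac{\dot\tau}{\tau}(z_i-z_{i-1}),
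\end{equation}
where the last term is absent for $i=1$. Suppose that $|y_k|\le1$ at large times for all $k<i$. Put $\xi:=\tau^{i-1}z_i$ and $b:=a_i\lambda\tau^i$, so that $y_i=\xi/b$. At large times, \eqref{nu2}, \eqref{slow} and \eqref{zdot} give
\[
\dot\xi=\frac b\tau\big(-\sigma(y_i)+d\big),\qquad|d|\le\frac29+10n|\dot\tau|\le\frac12,\qquad|\dot b|\le\frac{b}{4\tau}.
\]
Whenever $|\xi|\ge b$, it follows that
\[
\frac{d}{dt}\big(|\xi|-b\big)\le-\frac b{4\tau}\le-\frac{a_i\beta^{i-1}}4\,\lambda .
\]
Since $\int\lambda=\infty$, we get $|y_i|\le1$ at large times. By induction on $i$, every trajectory eventually stays in the set where all $|y_i|\le1$, which is a neighborhood of the origin.

On this set $u=-\tau^{-1}\sum_kz_k$, and \eqref{zdot} yields
\[
\tau\frac d{dt}|z|^2\le-|z|^2-\Big(\sum_kz_k\Big)^2+4n|\dot\tau||z|^2\le-\frac9{10}|z|^2 .
\]
By \eqref{slow}, the function $W:=\tau^{2n-2}|z|^2$ satisfies $\dot W\le-W/(2\tau)$ there. It is a smooth function of $x$ that vanishes at the origin, and $|x|^2\le CW$ because $\tau\ge\beta$. This proves local stability. It also shows that every trajectory is bounded. Then $\tau$ is bounded along it, and $W$ tends to zero.
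\end{proof}

This proves (i). The choice $\rho(s)=(1+s)^{-1/(n-1)}$ gives \eqref{box}.

\subsubsection{Proof of Theorem \ref{th2}(ii)}

The case $j=0$ follows from Theorem \ref{th1}(ii). Let $j\ge1$, and assume for a contradiction that $\gamma_j>(j+1)/(n-1)$. Consider the closed-loop trajectory issued from $re_n$, with $r\ge1$ large, and set
\[
I(t):=\int_0^ts^j|U^{(j)}(s)|\,ds .
\]
Given $t_*>0$, let $\pi$ be the Taylor polynomial of order $j-1$ of $U$ at $t_*$. The integral form of the remainder and Fubini's theorem give
\begin{equation}\label{taylor}
\int_0^{t_*}|U-\pi|\le I(t_*).
\end{equation}

\emph{First case: $\gamma_0=1/(n-1)$.} Let $t_*$ be the first time at which $x_n=r/2$. It exists because $x(t)\to0$. On $[0,t_*]$ we have $x_n\ge r/2$ and $x_1\ge rt^{n-1}/(2\,(n-1)!)$, so $|x|\ge c(1+t)^{n-1}$. Therefore $|U|\le C/(1+t)$ on this interval, and $I(t_*)\le C$. In particular $\int_{t_*/2}^{t_*}|U|\le C$, and \eqref{taylor} gives $\int_{t_*/2}^{t_*}|\pi|\le C$. By scaling and the equivalence of norms on polynomials of degree less than $j$, we obtain $\int_0^{t_*}|\pi|\le C$. Using \eqref{taylor} again, $r/2\le\int_0^{t_*}|U|\le C$. This is false for large $r$.

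\emph{Second case: $j(j+1)\le n-1$.} The polynomial $\pi$ may now be large enough to bring $x_1$ back to zero. Near such a time $|x|$ is smaller, so the bound on $U^{(j)}$ is weaker. We show that these passages are too short to help. We use the sublevel set estimate of \cite{CCW}: if $i\ge1$ and a real function $f$ of class $C^i$ satisfies $|f^{(i)}|\ge1$ on an interval, then the subset of this interval where $|f|\le\eta$ has measure at most $C_i\eta^{1/i}$, with $C_i$ depending only on $i$.

Choose $\theta>0$ slightly smaller than $(j+1)/(n-1)$. Since $(j+1)/(n-1)\le1/j$ and $n-1-j>0$, we can ensure that
\begin{equation}\label{theta}
\theta<1/j,\qquad\theta<\gamma_j,\qquad(n-1)\theta+(n-1-j)(\gamma_j-\theta)>j+1 .
\end{equation}
As $U$ is bounded, $x_n\ge r/2$ on $[0,1]$ for large $r$, and $I(1)\le Cr^{-\gamma_j}$.

Let $t_*\ge1$ be any time with $I(t_*)\le1$. Let $P$ be the polynomial with $P^{(n)}=\pi$ and $P^{(i)}(0)=x_{i+1}(0)$ for $i\in\ent0{n-1}$. It belongs to the space $\mathcal P$ spanned by $t^{n-1},\dots,t^{n-1+j}$, and its coefficient of $t^{n-1}$ is $r/(n-1)!$. By \eqref{taylor},
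\begin{equation}\label{close}
|x_{i+1}(t)-P^{(i)}(t)|\le t^{n-1-i},\qquad\forall t\in[0,t_*],\ \forall i\in\ent0{n-1}.
\end{equation}

Let $\Sigma$ be the unit sphere of $\mathcal P$ for the uniform norm on $[1,2]$. It is compact, and none of its elements has a zero of order $j+1$ or more in $[1,2]$. So there is $c_0>0$ such that $\max_{0\le i\le j}|F^{(i)}(s)|\ge3c_0$ for all $F\in\Sigma$ and $s\in[1,2]$. The derivatives of the elements of $\Sigma$ are uniformly bounded on $[1,2]$. Hence $[1,2]$ can be cut into finitely many intervals, independent of $F$, such that on each of them $|F^{(i)}|\ge2c_0$ throughout for some $i\in\ent0j$. The index $i$ may depend on $F$ and on the interval.

Take $L\in\{1,2,4,\dots\}$ with $L\le t_*$, and set
\[
M:=\max_{[L,2L]}|P|,\qquad F(s):=P(Ls)/M,\qquad Y(s):=x_1(Ls)/M .
\]
Then $F\in\Sigma$. Its coefficient of $s^{n-1}$ is thus bounded, which means that $M\ge crL^{n-1}$. On $\Delta:=[1,\min(2,t_*/L)]$, inequality \eqref{close} gives $|Y^{(i)}-F^{(i)}|\le C/r\le c_0$ for $i\in\ent0j$ and large $r$. On the intersection of $\Delta$ with each of the above intervals, we therefore have $|Y^{(i)}|\ge c_0$ for some $i\in\ent0j$. This has two consequences. First, since $x_{i+1}(Ls)=ML^{-i}Y^{(i)}(s)$,
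\begin{equation}\label{far}
|x(Ls)|\ge c_0ML^{-j}\ge crL^{n-1-j},\qquad\forall s\in\Delta .
\end{equation}
Second, the set $\{s\in\Delta:|Y(s)|\le\eta\}$ has measure at most $C\eta^{1/j}$ for $\eta\in(0,1]$. As $\theta<1/j$, this implies $\int_\Delta|Y|^{-\theta}\le C$.

Now use $|U^{(j)}|\le C|x_1|^{-\theta}|x|^{-(\gamma_j-\theta)}$ to obtain
\[
\int_L^{\min(2L,t_*)}t^j|U^{(j)}|\,dt\le CL^{j+1}\big(rL^{n-1}\big)^{-\theta}\big(rL^{n-1-j}\big)^{-(\gamma_j-\theta)} .
\]
The total exponent of $L$ is negative by \eqref{theta}. Summing over $L$ and adding $I(1)$ gives $I(t_*)\le Cr^{-\gamma_j}$, with $C$ independent of $t_*$.

For large $r$, we thus have $I(1)\le1/2$, and $I(t_*)\le1$ implies $I(t_*)\le1/2$. By continuity, $I\le1/2$ at all times. Then \eqref{far} holds for every $t_*\ge1$, so $|x(t)|\ge cr$ for all $t\ge1$. This contradicts $x(t)\to0$ and proves (ii). The final statements of Theorem \ref{th2} follow from (ii) and \eqref{box}.

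\subsection{The double integrator}

We prove Theorem \ref{th3}. Theorem \ref{th2} excludes $\gamma_0>1$ and settles the case $\gamma_0=1$. For $\gamma_0<1$, we construct one feedback that works for all $\gamma_1,\dots,\gamma_p$. Its control signal changes only in the strip $|x_1|\le2$.

Let $\Phi(s):=\int_0^s\sigma$. This function is positive definite and satisfies $\Phi(s)\ge|s|-1/2$. Define $E=E(x)\ge0$ as the unique solution of
\[
E=\tfrac12x_2^2+e^{-E}\Phi(x_1).
\]
It is smooth by the implicit function theorem, and positive definite. It is also proper, because
\begin{equation}\label{E}
x_2^2\le2E,\qquad|x_1|\le\tfrac12+Ee^E .
\end{equation}
Consider the smooth law
\[
\nu(x):=-e^{-E}\big(\sigma(x_1)+\chi(x_1)x_2\big).
\]
Along the closed-loop trajectories,
\[
\big(1+e^{-E}\Phi(x_1)\big)\dot E=-e^{-E}\chi(x_1)x_2^2\le0 .
\]
A trajectory on which $E$ is a positive constant would satisfy $\chi(x_1)x_2\equiv0$, hence $\ddot x_1=-e^{-E}\sigma(x_1)$. It would then reach $x_1=0$, where $\chi=1$ and $x_2^2=2E>0$, a contradiction. By LaSalle's principle, the origin is GAS.

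From \eqref{E} we get $1+|x|\le C(1+E)e^E$ and $|\nu|\le C(1+E)e^{-E}$. Thus $(1+|x|)^{\gamma_0}|\nu(x)|$ is bounded for every $\gamma_0\in[0,1)$.

Let $j\ge1$. While $|x_1|>2$, both $E$ and $\sigma(x_1)$ are constant in time, so $U^{(j)}=0$. By induction on $j$, the derivative $U^{(j)}$ is $e^{-E}$ times a polynomial in $x_2$, $e^{-E}$, $(1+e^{-E}\Phi(x_1))^{-1}$, and the values at $x_1$ of $\Phi$, $\chi$ and their derivatives. In the strip $|x_1|\le2$, all these quantities except $x_2$ are bounded. Since $E\ge x_2^2/2$, we conclude that $|U^{(j)}|\le C_je^{-|x|^2/4}$ everywhere. Every exponent $\gamma_j$ is therefore attained, and Theorem \ref{th3} is proved.

\section{Examples}\label{sec:ex}

\subsection{The triple integrator}

For $n=3$ and $p=1$, Theorem \ref{th2} gives $\Gamma_1=[0,1/2]\times[0,1]$. For any $R_0,R_1>0$, a smooth static feedback achieves global stabilization with
\[
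|U|\le\frac{R_0}{\sqrt{1+|x|}},\qquad|\dot U|\le\frac{R_1}{1+|x|}.
\]
Neither exponent can be increased, even if the other bound is replaced by a constant. The integral test also decides logarithmic corrections. For $b\ge0$, the amplitude bound $(1+|x|)^{-1/2}(\log(e+|x|))^{-b}$ can be met if and only if $b\le1$.

\subsection{Two oscillators in resonance}

Consider \eqref{sys} with
\[
A=\begin{pmatrix}S&I_2\\0&S\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=e_4 .
\]
Chitour showed that a saturated linear feedback globally stabilizes this plant \cite{Chitour}. Here $\kappa=2$ and the critical eigenvalues are $\pm\ii$, so Theorem \ref{th1} gives $\Gamma_p=[0,1]^{p+1}$ for every $p$. The amplitude can decay exactly as fast as for the double integrator, but the derivatives gain nothing.

It was left open in \cite{LCC2} whether the laws $k^Tx/(1+|x|^2)^\alpha$ with $\alpha\ge1/2$, modeled on \eqref{alpha}, can globally stabilize this plant. Their amplitude is $O((1+|x|)^{1-2\alpha})$. By Theorem \ref{th1}(ii), the answer is negative for every $\alpha>1$ and every gain $k$.

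\end{document}
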